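# Adiabatic Markov Decision Process: Tight Regret Bounds for Online and Damped Value Iteration

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An adiabatic Markov Decision Process (MDP) moves from an initial transition kernel to a final one through convex combinations, following a monotone schedule. Duong, Nguyen-Huu and Nguyen proposed to control it by performing one step of Value Iteration per time step and using the resulting decision rule at once. We determine, up to constant factors, the worst-case regret of this scheme against a controller that knows the schedule. We consider finite MDPs with rewards in $[-1,1]$ and ergodicity coefficient at most $1-1/H$ at both endpoints, with $H$ large and the iteration started from zero.

The regret is $\Theta(H^2)$, and seven states suffice to attain it. If the iteration is damped with a constant step size $\eta\in(0,1]$, the regret is $\Theta\big(H^2\eta^{-1}(1+(1-\eta)H)^{-1/4}\big)$. Damping therefore lowers the exponent to $7/4$. No deterministic causal choice of step sizes in $(0,1]$ with divergent sum lowers it further. The best order for any causal controller is $H^{3/2}$, and it is attained by playing the undamped decision rules in reversed blocks. The lower bounds for damped and general controllers use polynomially many states in $H$.

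## 1 Introduction

### 1.1 Markov Decision Process

In an MDP, a controller observes a state, chooses an action, collects a reward and moves to a random next state. Value Iteration solves such a problem by repeatedly applying the Bellman operator to a vector of values. Each application also produces a greedy decision rule. If any two rows of the transition kernel overlap in mass at least $1/H$, the error shrinks by a constant factor every $H$ iterations [2]. The parameter $H$ plays the role of a mixing time.

### 1.2 Non-stationary Environment

In the adiabatic model of Duong, Nguyen-Huu and Nguyen [1], the kernel at time $n$ is

$$P_n=\Phi(n)P_0+(1-\Phi(n))P_f, \tag{1}$$

where $\Phi$ falls from 1 to 0. At time $n$ the controller performs one iteration with $P_n$ and acts with the new greedy rule. The stated aim of [1] is to evaluate the reward of this online scheme. Its theorems bound $\|v_n/n-g^*\|_\infty$, where $v_n$ is the iterate and $g^*$ is the optimal average reward under $P_f$.

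However, $v_n$ is the optimal value of a problem whose kernels arrive in the order $P_{n-1},\dots,P_0$. The controller meets them in the opposite order. We study the reward it really collects when (1) is the true dynamics.

### 1.3 Related Work

Value Iteration with converging parameters was studied by Federgruen and Schweitzer [3], and Hernández-Lerma [4] used it to construct average optimal policies. Adiabatic times of uncontrolled Markov chains are bounded in [5–7]. The closest work is [1]. Its theorems rest on a recursive estimate of the increments $v_{n+1}-v_n$, and it gives no lower bound on the error.

Upper bounds on dynamic regret in time-varying MDPs are known for planning with forecasts [8], for intermittent updates [9] and along monotone homotopy paths [10]. We are not aware of earlier matching lower bounds for the model (1).

Scherrer and Lesner [11] showed that the classical error bound for approximate Value Iteration is tight, and that playing the last greedy rules in reverse order improves it. Their MDP is stationary and an adversary adds an arbitrary bounded error at each iteration. Our iterations are exact and only one monotone scalar changes. The reversal used in Section 4 is their idea.

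Damping of Value Iteration goes back to Schweitzer [12] and is a case of the Krasnosel'skiĭ–Mann iteration, whose rate for a fixed nonexpansive map was obtained in [13, 14]. We use the "fox and hare" coupling of Cominetti, Soto and Vaisman [14], and the line of states in Theorem 3 is a version of their shift example. Our sensitivity estimate is the standard Hellinger bound for product measures. A similar square-root saving appears in sample complexity bounds for MDPs [15].

### 1.4 Our Contribution

For the class in Definition 1, with $v_0=0$ and large $H$, we obtain the following orders of regret. The worst case is taken over MDPs, schedules and horizons.

| Controller | Worst-case regret | Theorem |
|---|---|---|
| Online Value Iteration of [1] | $\Theta(H^2)$ | 1 |
| Constant step size $\eta\in(0,1]$ | $\Theta\big(H^2\eta^{-1}(1+(1-\eta)H)^{-1/4}\big)$ | 2, 3 |
| Best step-size rule of Definition 2 | $\Theta(H^{7/4})$ | 2, 3 |
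| Best causal controller | $\Theta(H^{3/2})$ | 4 |

The first row shows that the recursive estimate of [1], summed over time, is sharp. Its example also shows that $v_n/n$ can be arbitrarily close to $g^*$ while the collected average reward is a constant below $g^*$.

Section 2 collects the tools. Section 3 formulates the problem and treats the undamped and damped iterations. Section 4 gives the optimal controller, and Section 5 concludes. The auxiliary propositions are proved in the appendices.

## 2 Mathematical Preliminaries

Throughout, $H\ge2$ is an integer and $\gamma=1-1/H$.

### 2.1 Span Seminorm and Bellman Operator

The span of a vector is $sp(v)=\max_s v(s)-\min_s v(s)$. The *gamma coefficient* of a kernel $P$ is the largest total variation distance between two rows $P(\cdot|s,a)$ and $P(\cdot|s',a')$. The Bellman operator is
$$Lv(s)=\max_a\Big\{r(s,a)+\sum_jP(j|s,a)v(j)\Big\}.$$

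**Proposition 1** ([2], Section 6.6). *If the gamma coefficient is at most $\gamma$, then $sp(Lu-Lv)\le\gamma\, sp(u-v)$ for all $u,v$.*

In particular, $sp(Lv)\le2+\gamma\, sp(v)$ when $|r|\le1$.

### 2.2 Coupling of Two Clocks

Let $\eta\in(0,1]$ and $q=1-\eta$. Let $G,G_1,G_1',G_2,G_2',\dots$ be independent geometric variables, with $\Pr(G=k)=\eta q^{k-1}$ for $k\ge1$. Following [14], start from $(t_0,t_0')=(n+1,n)$ and put

$$t_i=t_{i-1}-G_i,\qquad t_i'=\begin{cases}t_i&\text{if }t_i<t_{i-1}',\\ t_{i-1}'-G_i'&\text{otherwise.}\end{cases}$$

For $j\in\mathbb Z$, let $K_j=\#\{1\le i\le H: t_i'\le j<t_i\}$.

**Proposition 2.** *Given the past, each of $t_{i-1}-t_i$ and $t'_{i-1}-t'_i$ has the law of $G$. Moreover $t_i\ge t_i'$, $E[t_i-t_i']=1$, and*
$$E\sum_jK_j=H,\qquad E\sum_j\sqrt{K_j}\le\frac{3H}{2(1+qH)^{1/4}}.$$

The proof is in Appendix A.

### 2.3 Comparing Two Groups of Coins

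For an integer $w\ge2$, let $\rho=\lceil10\sqrt w\rceil$ and $f(z)=\max(-1,\min(1,z/\rho))$. For $p,p'\in[0,1]^w$, let
$$F(p,p')=E\,f\Big(\sum_i\xi_i'-\sum_i\xi_i\Big),$$
where the $\xi_i$ and $\xi_i'$ are independent Bernoulli variables with means $p_i$ and $p_i'$.

**Proposition 3.** *$F$ is non-increasing in $p$ and non-decreasing in $p'$, and $F(p,p')=-F(p',p)$. If $p_i=\alpha$ and $p'_i=\alpha+\delta$ for all $i$, with $0\le\delta\le1/(2\sqrt w)$, then*
$$0.99\,w\delta/\rho\le F(p,p')\le w\delta/\rho .$$

The proof is in Appendix B.

## 3 Adiabatic Markov Decision Process

### 3.1 Preliminaries on Adiabatic Evolution

**Definition 1.** *The class $\mathcal M_H$ consists of the MDPs with finitely many states and actions, rewards $|r|\le1$, and two kernels $P_0,P_f$ with gamma coefficients at most $\gamma$. A schedule is a positive non-increasing sequence $\Phi$ with $\Phi(0)=1$ and $\Phi(n)\to0$.*

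By convexity of total variation, each kernel $P_n$ in (1) has gamma coefficient at most $\gamma$. Let $L_n$ be its Bellman operator, and put $\theta_n=\arcsin\sqrt{\Phi(n)}$.

**Proposition 4.** *Run a history-dependent policy from a given state for $k$ steps, once with kernels $P_{t_1},\dots,P_{t_k}$ and once with $P_{t_1'},\dots,P_{t_k'}$. The total variation distance between the two laws of the trajectory is at most $\big(\sum_i(\theta_{t_i}-\theta_{t_i'})^2\big)^{1/2}$.*

The proof is in Appendix B.

### 3.2 Problem Formulation

#### 3.2.1 Online Value Iteration and Regret

The state $X_n$ evolves under $P_n$. Let $V_N^\pi(s)$ be the expected reward of a policy $\pi$ over times $0,\dots,N-1$, starting from $s$. The *regret* of $\pi$ is
$$R_N=\max_s\Big[\sup_{\pi'}V_N^{\pi'}(s)-V_N^\pi(s)\Big],$$
where $\pi'$ may depend on the whole schedule. A controller is *causal* if its action at time $n$ depends only on the MDP, the horizon, the trajectory so far, the values $\Phi(0),\dots,\Phi(n)$ and its own randomness.

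**Definition 2 (Online Value Iteration).** *Start from $v_0=0$. At time $n$, act with a decision rule $d_n$ that attains the maximum in $L_nv_n$, and set*
$$v_{n+1}=(1-\eta_n)v_n+\eta_nL_nv_n. \tag{2}$$
*A step-size rule computes $\eta_n\in(0,1]$ deterministically from the MDP and $\Phi(0),\dots,\Phi(n)$, and has $\sum_n\eta_n=\infty$ on every non-increasing input sequence.*

The scheme of [1] is $\eta_n\equiv1$. Step sizes may depend on the iterates, since these are determined by the same data. All our results hold for every way of breaking ties. By Proposition 1, $sp(v_n)\le2H$ for all $n$.

**Proposition 5.** *For a constant step size $\eta$,*
$$R_N\le\frac3\eta\sum_{n<N}sp(v_{n+1}-v_n).$$

The proof is in Appendix B.

#### 3.2.2 MDPs with Resets

Our examples share one form. At each step, with probability $1/H$, the process is *reset* to a state $o$. Otherwise it follows a kernel $Q_n$ that is affine in $\Phi(n)$. The gamma coefficients are then at most $\gamma$. We start the process at $o$, and we specify the schedule only up to the horizon $N$, since its continuation does not affect $R_N$.

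Two states $s_+$ and $s_-$ are absorbing under $Q_n$ and have rewards $+1$ and $-1$. A *lottery with mean $x$* moves to $s_\pm$ with probability $(1\pm x)/2$. If $Q_t$ prescribes this lottery at time $t$, its contribution to the expected total reward is
$$x\,\omega_t,\qquad \omega_t=\sum_{i=1}^{N-1-t}\gamma^i . \tag{3}$$
The weights $\omega_t$ are nonnegative and non-increasing.

Define $u_0=0$ and
$$u_{n+1}(s)=(1-\eta_n)u_n(s)+\eta_n\max_a\Big\{r(s,a)+\gamma\sum_jQ_n(j|s,a)u_n(j)\Big\}. \tag{4}$$
Induction gives $v_n(s)=u_n(s)+H^{-1}\sum_{i<n}\eta_iu_i(o)$, so (2) and (4) have the same greedy rules. Also
$$u_n(s_\pm)=\pm h_n,\qquad h_n=H\Big(1-\prod_{i<n}(1-\eta_i/H)\Big).$$

A *comparator of width $w$* is a set of states, each with one action and zero reward, that record a stage and a counter $z$. Initially $z=0$. A transition at time $n$ can read a coin that equals 1 with probability $\Phi(n)$ and 0 otherwise. The first $w$ transitions subtract their coins from $z$, the next $w$ leave $z$ unchanged, and the next $w$ add their coins. Transition $3w+1$ is a lottery with mean $f(z)$.

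### 3.3 Main Results

**Theorem 1 (Main Result 1).** *Let $\eta_n\equiv1$ and $0<Y\le1$. Consider the MDPs in $\mathcal M_H$ with $\|P_0(\cdot|s,a)-P_f(\cdot|s,a)\|_1\le2Y$ for all $s,a$.*

*(a) For every such MDP, schedule and horizon, $R_N\le6H+12YH^2$.*

*(b) If $YH\ge800$, there are such an MDP with seven states and at most two actions per state, a schedule and a horizon $N$ for which*
$$R_N\ge\frac{YH^2}{1600},\qquad \Big\|\frac{v_N}N-g^*\Big\|_\infty\le\frac{120}{YH},$$
*and the expected average reward collected from $o$ in $N$ steps is at most $g^*-1/30$.*

*Proof.* (a) We use the recursion of [1, Eq. (13)]. Since $\|L_nv-L_{n-1}v\|_\infty\le Y(\Phi(n-1)-\Phi(n))\,sp(v)$, Proposition 1 gives
$$sp(v_{n+1}-v_n)\le\gamma\,sp(v_n-v_{n-1})+4HY(\Phi(n-1)-\Phi(n)). \tag{5}$$
As $sp(v_1-v_0)\le2$, these spans sum to at most $2H+4YH^2$. Apply Proposition 5.

(b) Take the MDP with resets on $\{o,1,2,3,4,s_+,s_-\}$ given below.

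| State | Action | Reward | Transition under $Q_n$ |
|---|---|---|---|
| $o$ | circle | $-1/(10H)$ | to 1 |
| $o$ | leave | 0 | to 3 |
| 1 | pass | 0 | to 2 |
| 1 | bet | 0 | to 4 with probability $1/(1+\gamma)$, otherwise a lottery with mean $-Y\Phi(n)$ |
| 2 | pass | 0 | to $o$ |
| 3 | quit | 0 | lottery with mean 0 |
| 3 | return | $-1$ | to 2 |
| 4 | settle | 0 | lottery with mean $Y\Phi(n)$ |

Let $\delta=100/(YH)$, $J=\lfloor YH/200\rfloor$ and $N=3H(J+1)$. The schedule drops by $\delta$ at the times $3H,6H,\dots,3HJ$ and is otherwise constant. It stays at or above $1/2$.

By (3), a bet at time $t$ contributes
$$\frac{\gamma Y}{1+\gamma}\big(\Phi(t+1)\omega_{t+1}-\Phi(t)\omega_t\big)\le0 .$$
So the expected reward of any policy is at most minus its expected number of "return" actions, while leaving and quitting earns 0. The same holds when $\Phi$ is frozen at any value, and hence $g^*=0$.

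In the iteration (4), the value of a bet is $\beta_0=0$ and, for $n\ge1$,
$$\beta_n=\frac{\gamma^2Y}{1+\gamma}\big(\Phi(n-1)h_{n-1}-\Phi(n)h_n\big),\qquad h_n=H(1-\gamma^n).$$
Thus $\beta_n\le0$ unless $n$ is a drop time. At a drop time the bracket equals $\delta h_{n-1}-\Phi(n)\gamma^{n-1}$, with $\gamma^{n-1}\le0.05$. Since $H\ge800$, this gives $46\le\beta_n\le50$. The remaining coordinates satisfy
$$\begin{aligned}
u_{n+1}(1)&=\max\{\beta_n,\gamma u_n(2)\},& u_{n+1}(3)&=\max\{0,\gamma u_n(2)-1\},\\
u_{n+1}(o)&=\max\{\gamma u_n(1)-\tfrac1{10H},\,\gamma u_n(3)\},& u_{n+1}(2)&=\gamma u_n(o).
\end{aligned}$$
These four coordinates stay in $[0,50]$. All drop times are multiples of 3. By induction, with congruences modulo 3, $u_n(1)=u_n(3)=0$ unless $n\equiv1$, $u_n(o)=0$ unless $n\equiv2$, and $u_n(2)=0$ unless $n\equiv0$. In particular,
$$d_n(o)=\text{leave}\quad\text{whenever }n\equiv2. \tag{6}$$

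The recursion also gives $\gamma u_{n+3}(2)\ge\gamma^3\max\{\beta_n,\gamma u_n(2)\}-1/(10H)$. Let $n\equiv0$ and $3H<n<N$. Applying this inequality at most $H$ times, from the last drop before $n$, yields $\gamma u_n(2)\ge46\gamma^{3H}-0.1>1$, because $\gamma^{3H}\ge0.04$. Therefore
$$d_n(3)=\text{return}\quad\text{whenever }n\equiv0\text{ and }3H<n<N. \tag{7}$$

By (6) and (7), a process at $o$ at a time congruent to 2 after $3H$ follows the loop $o\to3\to2\to o$ until the next reset. Fix $n\equiv0$ with $6H\le n<N$. The controller plays "return" at time $n$ if the last reset landed at time $n-1-3i$ for some $0\le i<H$. This has probability
$$\sum_{i<H}(1-\gamma)\gamma^{3i+1}=\frac{\gamma(1-\gamma^{3H})}{1+\gamma+\gamma^2}>\frac14 .$$
There are $H(J-1)\ge YH^2/400$ such times, so the expected reward is at most $-YH^2/1600$. The other two claims follow from $3YH^2/200\le N\le3YH^2/160$ and $\|v_N\|_\infty\le H+50N/H$. ∎

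**Comments on Theorem 1.** By Proposition 5, the summed estimate (5) is sharp up to a constant when $YH\ge800$. In the example, one stationary rule is optimal from $o$ throughout. The iteration sees a profit that exists only in reversed time, and the three-cycle stores it for about $H$ steps. Damping is the usual remedy for such periodic behavior, and the next two theorems measure how much it helps.

**Theorem 2 (Main Result 2).** *For every MDP in $\mathcal M_H$, every schedule and horizon, and every constant step size $\eta\in(0,1]$,*
$$R_N\le\frac{100\,H^2}{\eta\,(1+(1-\eta)H)^{1/4}} .$$

*Proof.* For $t<0$, put $v_t=0$ and $\Phi(t)=1$, and let $L_t$ use zero rewards. Then (2) holds for all $t\in\mathbb Z$, and unrolling it gives
$$v_t=E[L_{t-G}\,v_{t-G}]. \tag{8}$$
Write $\sigma_t=sp(v_{t+1}-v_t)$ and $\Delta_j=\theta_j-\theta_{j+1}$. Then $\sigma_t=0$ for $t<0$, $\Delta_j\ge0$, and $\sum_j\Delta_j=\pi/2$.

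Fix $n\ge0$ and run the clocks of Section 2.2. Define vectors by $W_H(t,t')=v_{t'}$ and
$$W_{i-1}(t,t')=E\big[L_{t_i}W_i(t_i,t_i')\,\big|\,(t_{i-1},t_{i-1}')=(t,t')\big]. \tag{9}$$
Let $W=W_0(n+1,n)$. We compare $W$ with $v_{n+1}$ and with $v_n$.

By (8), the vectors $v_t$ satisfy the same recursion (9). Proposition 1 and convexity of the span give
$$sp(v_{n+1}-W)\le\gamma^HE\,sp(v_{t_H}-v_{t_H'})\le e^{-1}\sum_{j\le n}\Pr(t_H'\le j<t_H)\,\sigma_j. \tag{10}$$

Next, $W$ is the optimal value of an $H$-stage control problem. Its controller observes $(t_i,t_i')$ before the $i$th action, stage $i$ uses the reward and kernel of time $t_i$, and the terminal reward is $v_{t_H'}$. Suppose stage $i$ uses the data of time $t_i'$ instead. By (8) and Proposition 2, the optimal value is then $v_n$. The two problems have the same policies.

Fix a policy and condition on the whole clock path, which the actions do not influence. The stage rewards of the two problems differ at no more than $K_{-1}$ stages, each time by at most 1. The total payoff lies in an interval of length $2H+sp(v_{t_H'})\le4H$. By Proposition 4, the conditional expected payoffs differ by at most
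$$K_{-1}+4H\Big(\sum_{i=1}^H(\theta_{t_i'}-\theta_{t_i})^2\Big)^{1/2}\le K_{-1}+4H\sum_j\Delta_j\sqrt{K_j}.$$
The last step is Minkowski's inequality applied to $\theta_{t_i'}-\theta_{t_i}=\sum_j\Delta_j\mathbf 1\{t_i'\le j<t_i\}$. Averaging over the clocks and optimizing over policies gives
$$sp(W-v_n)\le2EK_{-1}+8H\sum_j\Delta_jE\sqrt{K_j}. \tag{11}$$

Add (10) and (11), and sum over $0\le n<N$. The law of $(t_i-n,t_i'-n)_i$ does not depend on $n$. Hence, for each fixed $j$, Proposition 2 bounds the sums over $n$ of $\Pr(t_H'\le j<t_H)$, $EK_j$ and $E\sqrt{K_j}$ by $1$, $H$ and $\frac32H(1+qH)^{-1/4}$, respectively. Therefore
$$(1-e^{-1})\sum_{n<N}\sigma_n\le2H+\frac{6\pi H^2}{(1+qH)^{1/4}}\le\frac{(2+6\pi)H^2}{(1+qH)^{1/4}} .$$
Since $(2+6\pi)/(1-e^{-1})<33$, Proposition 5 completes the proof. ∎

**Comments on Theorem 2.** For $\eta=1/2$ the bound is $O(H^{7/4})$, at essentially the same cost per step as the scheme of [1]. The next theorem shows that its dependence on both $H$ and $\eta$ is exact.

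**Theorem 3 (Main Result 3).** *There are absolute constants $c>0$ and $H_0$ with the following property. Let $H\ge H_0$ and $0\le\eta_-\le\eta_+\le1$, with $\eta_+>0$. There is an MDP in $\mathcal M_H$ with $O(H^{3/2})$ states such that, for every step-size rule with values in $[\eta_-,\eta_+]$, some schedule and horizon give*
$$R_N\ge\frac{c\,H^2}{\eta_+\,(1+(1-\eta_-)H)^{1/4}} .$$
*In particular, every step-size rule has worst-case regret $\Omega(H^{7/4})$.*

*Proof.* Put $\kappa=1-\eta_-$ and $w=\lceil30\sqrt{1+\kappa H}\rceil$. Choose $H_0$ so that $w\le H/10^4$ for all $H\ge H_0$ and $\kappa\in[0,1]$. With $\rho$ as in Section 2.3, let
$$m=5w,\quad B=2m,\quad \bar B=B+4,\quad \ell=\lfloor H/100\rfloor,\quad \delta=\frac{10\rho}H,\quad J=\Big\lfloor\frac1{2\delta}\Big\rfloor .$$
Then $m\ge150$, $\delta\le1/(2\sqrt w)$, $w\delta/\rho=B/H$ and $J\ge H/(440\sqrt w)$.

*Step 1: the MDP.* We use resets and the following states. Unspecified rewards are zero.

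- There is a *line* $\langle\ell\rangle\to\dots\to\langle1\rangle\to\langle0\rangle$ with one action per state. The state $\langle0\rangle$ is the entry of a comparator of width $w$.
- For each $0\le x\le\ell-m-1$ there is a *corridor* $(x,m)\to\dots\to(x,0)$. Each state $(x,i)$ with $i\ge1$ has one action and reward $-1$. At $(x,0)$ the controller moves either to $\langle x\rangle$ or to $o$.
- At $o$ the controller either quits, taking a lottery with mean 0, or moves to a state $(x,m)$ of its choice.

In real time, the coins that the comparator adds have means no larger than those it subtracts. By Proposition 3 and (3), entering it contributes at most 0. Always quitting earns 0. So the regret is at least the expected number of *costly steps*, meaning visits to states $(x,i)$ with $i\ge1$.

*Step 2: the schedule.* Let $j_0$ be the first time with $h_{j_0}\ge0.99H$. For $1\le k\le J+1$, let $j_k$ be the first time with $\sum_{j_{k-1}\le t<j_k}\eta_t\ge H$. The schedule drops by $\delta$ at $j_1,\dots,j_J$ and is otherwise constant. Put $N=j_{J+1}$.

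Whether a time equals $j_k$ depends only on earlier step sizes, so the construction is well defined for adaptive rules. Each $j_k$ is finite by Definition 2. From now on the $\eta_n$ are fixed numbers.

*Step 3: values on the line.* Write $U_n(x)=u_n(\langle x\rangle)$. Mark each time $t\ge0$ independently with probability $\eta_t$, and let $t_1>t_2>\cdots$ be the marked times below $n$. Unrolling (4) along the line and the comparator gives
$$U_n(x)=\gamma^{x+3w+1}E\big[h_{t_{x+3w+1}}F(p,p')\big], \tag{12}$$
where $p=(\Phi(t_i))_{x<i\le x+w}$ and $p'=(\Phi(t_i))_{x+2w<i\le x+3w}$. The integrand is 0 if there are too few marks. Here $p'\ge p$, so it lies in $[0,H]$. For $n\le j_1$ we have $U_n=0$.

Let $j_k<n\le j_{k+1}$ with $1\le k\le J$. Let $C_n$ count the marks in $[j_k,n)$, and put $\mu_n=EC_n$. Let $\mathcal E$ be the event that $[j_{k-1},j_k)$ contains at least $H/2$ marks. It is independent of $C_n$, and Chebyshev's inequality gives $\Pr(\mathcal E)\ge1-4/H$.

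Since $x+3w+1\le H/50$, on $\mathcal E$ all times in (12) are at least $j_{k-1}$. For these times, $\Phi(t_i)$ equals $\Phi(j_k)$ if $i\le C_n$ and $\Phi(j_k)+\delta$ otherwise. By Proposition 3, on $\mathcal E$ we have:

- $F\le B/H$;
- $F=0$ unless $x<C_n<x+3w$;
- $F\ge0.99B/H$ if $x+w\le C_n\le x+2w$.

It follows that
$$0\le U_n(x)\le B\Pr(x<C_n<x+3w)+4\le\bar B. \tag{13}$$

Let $I_k$ be the interval of times $n\in(j_k,j_{k+1})$ with $7w\le\mu_n\le\ell$. Since $\mu_n$ increases by at most $\eta_+$ per step,
$$|I_k|\ge\lfloor(\ell-7w)/\eta_+\rfloor\ge H/(200\eta_+). \tag{14}$$
For $n\in I_k$ we have $\operatorname{Var}C_n\le\kappa\mu_n\le w^2/900$, so
$$\Pr(|C_n-\mu_n|\ge w/3)\le0.01. \tag{15}$$
The integer $y_n=\lfloor\mu_n-3w/2\rfloor$ lies in $[m+2,\ell]$. If $|C_n-\mu_n|<w/3$, then $y_n+w\le C_n\le y_n+2w$. In (12) the power of $\gamma$ is at least $0.98$, and on $\mathcal E$ the factor $h$ is at least $0.99H$. Hence
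$$U_n(y_n)\ge0.98\cdot0.99^4\,B\ge1.8m\qquad(n\in I_k). \tag{16}$$

*Step 4: values in the corridors.* We claim that for $n\le N$, all corridor states $(x,i)$ and all $m+2\le y\le\ell$,
$$U_n(x+i+1)-i\ \le\ u_n(x,i)\ \le\ \bar B-m-i+\frac m{\bar B}\,U_n(x+i+1), \tag{17}$$
$$U_n(y)-m\ \le\ u_n(o)\ \le\ \bar B-m. \tag{18}$$
These hold for $n=0$ because $\bar B\ge2m$. On the line, $U_{n+1}(y)=(1-\eta_n)U_n(y)+\eta_n\gamma U_n(y-1)$ for $y\ge1$. For the induction step it therefore suffices to verify the inequalities with $u_n$ replaced by the maximum in (4), and each $U_n(y)$ replaced by $\gamma U_n(y-1)$.

At $(x,i)$ with $i\ge1$, that maximum is $-1+\gamma u_n(x,i-1)$. Both bounds follow from (17), since $i-1\ge0$ and $\bar B-m-i+1\ge0$.

At $(x,0)$ it is $\gamma\max\{U_n(x),u_n(o)\}$. The lower bound is immediate. By $0\le U_n(x)\le\bar B$ and (18), both arguments are at most $\bar B-m+(m/\bar B)U_n(x)$, which gives the upper bound.

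At $o$ it is $\max\{0,\gamma\max_xu_n(x,m)\}$. The upper bound holds because (17) gives $u_n(x,m)\le\bar B-m$. The lower bound follows from (17) with $x=y-m-2$. This proves the claim.

*Step 5: the controller never reaches the line.* Suppose $X_n=o$ with $n\in I_k$. By (16) and (17), the entrance of corridor $y_n-m-1$ has value at least $0.8m$. So $d_n$ does not quit, and it selects a corridor $x$ with $u_n(x,m)\ge0.8m$. The upper bound in (17) gives $0.8m\le4+\frac12U_n(x+m+1)$, and thus
$$U_n(x+m+1)\ge1.6m-8>0.01B+4 .$$
By (13) and (15), this forces $\mu_n>x+m+1-w/3>x+4w$.

At every later time $n'\in I_k$ we still have $\mu_{n'}>x+4w$. Then (13), (15), (16) and (18) give
$$U_{n'}(x)\le0.01B+4<0.8m\le u_{n'}(o).$$
So if the controller reaches $(x,0)$ during $I_k$, it goes back to $o$. Resets also lead to $o$. Once the process visits $o$ during $I_k$, it therefore remains at $o$ or in the corridors for the rest of $I_k$.

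*Step 6: counting.* By (14), a reset lands in the first half of $I_k$ with probability at least $1-\gamma^{\lfloor H/400\rfloor}$, which is bounded below by a positive absolute constant. After such a reset, any three consecutive times in the second half contain a costly step with conditional probability at least $\gamma\ge1/2$. Each $I_k$ thus contributes $\Omega(H/\eta_+)$ costly steps in expectation. There are $J\ge H/(440\sqrt w)$ intervals, and $w\le31\sqrt{1+\kappa H}$. This proves the bound. The last assertion is the case $\eta_-=0$, $\eta_+=1$. ∎

**Comments on Theorem 3.** The case $\eta_-=\eta_+=\eta$ matches Theorem 2. For $\eta=1/2$, damping blurs the timing of a drop over $w\asymp\sqrt H$ steps. Comparing $w$ coins turns a drop of size $\delta$ into an apparent profit of order $H\delta\sqrt w$. This pays for a corridor of length $5w$ when $\delta\asymp H^{-3/4}$. A monotone schedule has room for about $H^{3/4}$ such drops, and each costs order $H$.

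## 4 Application to Controller Design: Reversed Blocks

### 4.1 Formulation

Run (2) with $\eta_n\equiv1$, exactly as in [1], and store the rules $d_n$. Let block $k$ consist of the times $kH,\dots,(k+1)H-1$. The *reversed-block controller* acts arbitrarily in block 0. In block $k\ge1$ it plays
$$d_{kH-1},\ d_{kH-2},\ \dots,\ d_{(k-1)H}.$$
It is causal, performs one iteration per time step, and stores at most $2H$ rules.

### 4.2 Optimality

**Theorem 4 (Main Result 4).** *(a) For every MDP in $\mathcal M_H$, schedule and horizon, the reversed-block controller has $R_N\le120H^{3/2}$.*

*(b) There are an MDP in $\mathcal M_H$ with $O(H^2)$ states and a horizon $N$ such that every causal controller has $R_N\ge c'H^{3/2}$ for some schedule. The constant $c'>0$ is absolute.*

*Proof.* (a) Let $\bar v_k=v_{kH}$ and $T_k=L_{(k+1)H-1}\cdots L_{kH}$, so that $\bar v_{k+1}=T_k\bar v_k$. For $k\ge1$ put $\varepsilon_k=4H^{3/2}(\theta_{(k-1)H}-\theta_{(k+1)H})$. Then $\sum_k\varepsilon_k\le4\pi H^{3/2}$.

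The vector $\bar v_k$ is the optimal value of the $H$-stage problem with kernels $P_{kH-1},\dots,P_{(k-1)H}$ and terminal reward $\bar v_{k-1}$. The reversed rules are optimal for that problem, and its payoff lies in an interval of length $4H$. By Proposition 4, replacing its kernels by those of block $k$, in either order, changes the value of every policy by at most $\varepsilon_k$.

The backward order gives $\|T_k\bar v_{k-1}-\bar v_k\|_\infty\le\varepsilon_k$. So $\bar\sigma_k=sp(\bar v_{k+1}-\bar v_k)$ satisfies $\bar\sigma_k\le e^{-1}\bar\sigma_{k-1}+2\varepsilon_k$ and $\bar\sigma_0\le2H$. Hence
$$\sum_k\bar\sigma_k\le\frac{2H+8\pi H^{3/2}}{1-e^{-1}}.$$

The forward order shows that the expected reward of any policy in block $k$ is at most
$$E[\bar v_k(X_{kH})-\bar v_{k-1}(X_{(k+1)H})]+\varepsilon_k .$$
For our controller it is at least the same expression, along its own trajectory, with $-\varepsilon_k$ in place of $\varepsilon_k$.

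Let $M=\lfloor N/H\rfloor$. We may assume $M\ge2$, since otherwise $R_N\le4H$. Summed over $1\le k<M$, the terms inside the expectation equal
$$\bar v_1(X_H)-\bar v_M(X_{MH})+\sum_{k=1}^{M-1}(\bar v_{k+1}-\bar v_{k-1})(X_{(k+1)H}).$$
This lies in a fixed interval of length $4H+2\sum_k\bar\sigma_k$. Block 0 and the last incomplete block add at most $4H$ to the regret. Therefore
$$R_N\le8H+2\sum_k\bar\sigma_k+2\sum_k\varepsilon_k\le120H^{3/2}.$$

(b) Let $w=H$, $\delta=1/(2\sqrt H)$ and $\nu=w\delta/\rho\in[1/22,1/20]$. Take an MDP with resets in which the controller at $o$ either waits there or enters a comparator of width $w$, both at zero reward. Change the mean of the comparator's final lottery to $-f(z)/2-\nu/4$.

Let $J=\lfloor\sqrt H\rfloor$ and $N=4H(J+1)$. Draw the schedule at random: at each time $4Hk$ with $1\le k\le J$, it drops by $\delta$ with probability $1/2$, independently.

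By (3), choosing to enter at time $t$ contributes
$$\gamma^{3H+1}\,\omega_{t+3H+1}\,(F_t/2-\nu/4), \tag{19}$$
where $F_t=-F(p,p')$, and $p,p'$ are the means of the subtracted and added coins among times $t+1,\dots,t+3H$. We may assume these times precede $N$, since otherwise (19) is zero. They include at most one possible drop time. By Proposition 3, $F_t\le\nu$ if that drop occurs, and $F_t=0$ otherwise. The drop is independent of a causal controller's decision at time $t$. Averaged over the schedule, every causal controller thus earns at most 0.

A controller that knows the schedule enters at time $4Hk-H-1$ if the $k$th drop occurs and the state is $o$. It waits at all other times. At each of these $J$ times it is at $o$ with probability at least $1-\gamma^H\ge1/2$. For each entry, $F_t\ge0.99\nu$, $\gamma^{3H+1}\ge1/128$ and $\omega_{t+3H+1}\ge H\gamma^H\ge H/4$. So (19) is $\Omega(H)$, and this controller earns $\Omega(HJ)$ on average. Some realization of the schedule therefore gives regret $\Omega(H^{3/2})$. ∎

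**Comments on Theorem 4.** Theorems 1 and 4 use the same iterates and the same decision rules. Changing only the order in which the rules are played lowers the worst-case regret from $H^2$ to the optimal $H^{3/2}$. Every step-size rule remains a factor $\Omega(H^{1/4})$ away from this optimum.

## 5 Conclusions and Future Work

For monotone adiabatic MDPs in the class $\mathcal M_H$, online Value Iteration has worst-case regret of order $H^2$, its best damped version has order $H^{7/4}$, and the best causal controller has order $H^{3/2}$. Our lower bounds use staircase schedules, and those of Theorems 3 and 4 use state spaces that grow with $H$. We leave open the exact rates for smooth schedules, and the rates of damped and optimal controllers when the number of states is fixed.

## Appendix A: Proof of Proposition 2

The inequality $t_i\ge t_i'$ is immediate. Given the past and $t_i<t_{i-1}'$, the difference $t_{i-1}'-t_i$ has the law of $G$ by memorylessness. In the other case the second clock moves by $G_i'$. This proves the first assertion. It implies $E[t_i-t_i']=1$, and so $E\sum_jK_j=\sum_{i=1}^HE[t_i-t_i']=H$.

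Let $Z_l=\sum_{k=1}^l(G_k'-G_{k+1})$ and $\tau=\inf\{l\ge1:Z_l<0\}$. Once the clocks meet, they stay together. Thus $t_i>t_i'$ exactly when $t_l\ge t_{l-1}'$ for all $1\le l\le i$, that is, when $G_1=1$ and $\tau\ge i$. This event has probability $\eta\Pr(\tau\ge i)$ and is independent of $G_i'$.

Let $I\le H$ be the last index with $t_I>t_I'$. Every $j$ with $K_j>0$ lies in $[t_I',n)$, an interval of length $\sum_{i=1}^HG_i'\mathbf 1\{t_i>t_i'\}$. Since $EG=1/\eta$,
$$E\,\#\{j:K_j>0\}\le E\min(\tau,H). \tag{20}$$

Suppose $qH>1$. Put $x=(qH)^{-1/2}$ and $z=1-\eta x\in(q,1)$. Then $Ez^{-G}=1/(1-x)$ and $Ez^G=(1-\eta x)/(1+qx)$, so
$$\lambda:=Ez^{G_1'-G_2}=\frac{1-\eta x}{1-\eta x-qx^2}\ge1+\frac1H .$$
The process $z^{Z_l}\lambda^{-l}$ is a martingale, and it is at most $\lambda^{-l}$ on $\{\tau>l\}$. By memorylessness, $-Z_\tau$ has the law of $G$ given $\tau=l$. Stopping at $\min(\tau,l)$ and letting $l\to\infty$ gives $E\lambda^{-\tau}=1-x$. Since
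$$1-\lambda^{-\tau}\ge\frac{\tau}{H+\tau}\ge\frac{\min(\tau,H)}{2H},$$
we obtain $E\min(\tau,H)\le2H/\sqrt{qH}$.

Combining this with the trivial bound $H$ gives $E\min(\tau,H)\le\sqrt5\,H/\sqrt{1+qH}$ for all $q$. By (20) and the Cauchy–Schwarz inequality,
$$E\sum_j\sqrt{K_j}\le\sqrt{H\,E\min(\tau,H)}\le\frac{5^{1/4}H}{(1+qH)^{1/4}},$$
and $5^{1/4}<3/2$. ∎

## Appendix B: Proofs of Propositions 3–5

*Proof of Proposition 3.* The first assertions hold because $f$ is non-decreasing and odd. Let $\psi(s)$ be the value of $F$ when $p_i=\alpha$ and $p_i'=\alpha+s$ for all $i$. Then $\psi(0)=0$ and
$$\psi'(s)=wE[f(D+1)-f(D)],$$
where $D$ is a $\mathrm{Bin}(w-1,\alpha+s)$ variable minus an independent $\mathrm{Bin}(w,\alpha)$ variable. The increment of $f$ lies in $[0,1/\rho]$, and it equals $1/\rho$ when $|D|<\rho$. For $0\le s\le\delta$ we have $\operatorname{Var}D\le w/2$ and $(ED)^2\le\max(1,w/4)\le w/2$. Hence $\Pr(|D|\ge\rho)\le w/\rho^2\le0.01$. Integrating over $s$ gives the claim. ∎

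*Proof of Proposition 4.* A step under $P_t$ can be generated by tossing an independent coin with mean $\Phi(t)=\sin^2\theta_t$ and using $P_0$ or $P_f$ accordingly. Given the coins, the trajectory has the same law in both runs. It suffices to compare the two laws of the coins. Their Hellinger affinity is $\prod_i\cos(\theta_{t_i}-\theta_{t_i'})$. Squared total variation is at most one minus the squared affinity, and
$$1-\prod_i\cos^2(\theta_{t_i}-\theta_{t_i'})\le\sum_i\sin^2(\theta_{t_i}-\theta_{t_i'})\le\sum_i(\theta_{t_i}-\theta_{t_i'})^2 .\qquad ∎$$

*Proof of Proposition 5.* Let $b_n=L_nv_n-v_n=(v_{n+1}-v_n)/\eta$. Under any policy, the expected reward at time $n$ is at most
$$E[L_nv_n(X_n)-v_n(X_{n+1})]=E[v_n(X_n)-v_{n+1}(X_{n+1})+b_n(X_n)+\eta b_n(X_{n+1})],$$
with equality for the rules $d_n$. Summing and using $v_0=0$,
$$V_N^\pi(s)\le E\Big[-v_N(X_N)+\sum_{n<N}\big(b_n(X_n)+\eta b_n(X_{n+1})\big)\Big],$$
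again with equality for online Value Iteration. The quantity in brackets lies in an interval that does not depend on the policy. Its length is at most
$$sp(v_N)+(1+\eta)\sum_{n<N}sp(b_n)\le3\sum_{n<N}sp(b_n).\qquad ∎$$
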